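# Understanding the Robustness of Suffix Shortcuts for Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that classifies a regular language correctly on long strings, even under distribution shift, appears to be tracking an automaton state through the whole string. We ask whether it could instead be reading only the last few symbols. Following Dan, Bastani and Roth, we draw strings from an edge Markov chain on the automaton. The automaton has $n$ states and is arbitrary apart from a mild reachability condition, and its edge probabilities carry random noise of width $\rho$. For nearly fair binary symbols, we prove that the last $\rho^{-2}\,4^{(1+o(1))\sqrt{\log_2 n}}$ symbols determine the label with high probability, and that the constant in the exponent is optimal. We also find the sharp tradeoff between this window length and robustness to shifts of size $\epsilon=o(\rho)$. For shifts proportional to $\rho$, the worst-case window grows polynomially in $n$ until $\epsilon=\rho/2$, where it becomes infinite.

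## 1. Introduction

Regular languages are a common test of whether a sequence model has learned a rule or only a statistical regularity. Whether the number of zeros in a string is divisible by $n$, for example, depends on every symbol. High accuracy on long strings therefore seems to require carrying a state from the first symbol to the last.

Dan et al. (2022) strengthen this test with distribution shift. They sample strings by a random walk on the deterministic finite automaton (DFA) of the language, called an *edge Markov chain* (eMC). They then move the edge probabilities from $P$ to $Q$, and read the accuracy that survives as evidence of compositional structure.

In an eMC, however, the law of each symbol depends on the very state that the classifier is supposed to compute. The end of a string can therefore reveal the state, even if no word resets the automaton. This raises the following question:

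> *How many of the final symbols must a classifier read to be accurate at every length, under every shift of size $\epsilon$?*

For specially chosen edge probabilities, no finite number is enough. We answer the question for a worst-case automaton with randomly perturbed probabilities. Table 1 gives the answer for the binary alphabet.

| Requirement | Worst-case value of $\rho^2w$ |
|---|---|
| No shift, geometrically distributed length | $4^{\sqrt{\log_2 n}}$ |
| $\rho/\epsilon\ge 2^{\sqrt{2\log_2 n}}$ | $4^{\sqrt{2\log_2 n}}$ |
| $1\ll\rho/\epsilon\le 2^{\sqrt{2\log_2 n}}$ | $(\rho/\epsilon)\,n^{2/\log_2(\rho/\epsilon)}$ |
| $\epsilon=c\rho$, with $0<c<1/2$ fixed | $n^{\Theta(1)}$ |
| $\epsilon\ge\rho/2$ | $\infty$ |

*Table 1. The window length $w$ needed when the probabilities $P(0\mid s)$ are independent and uniform on $[\frac{1-\rho}2,\frac{1+\rho}2]$. Here $\rho\to0$ and $\rho,\epsilon\ge n^{-o(1)}$. The first three entries are exact up to a power $1+o(1)$. At each of them, the optimal error drops from $1/2-o(1)$ to $o(1)$.*

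The rate $\exp(\Theta(\sqrt{\log n}))$ has a short explanation. Starting from two candidate states, some word of length at most $j$ leads to a $j$-th independent comparison of edge probabilities. A window of length $w$ resolves that comparison to precision about $(w2^{-j})^{-1/2}$. The candidates agree in all these comparisons with probability about $2^{-\frac14\log_2^2(\rho^2w)}$. Without shift, this must be below $1/n$. With shift it must be below $1/n^2$, because the shift can steer almost all strings toward a single confusable pair.

**Contributions.** We formalize window classifiers under perturbed eMCs (Section 3). For every fixed alphabet, we prove upper bounds on the window length, prove matching lower bounds using a variant of the modulo languages, and locate the shift at which all windows fail (Section 4). We then describe what these results imply for experiments on robust generalization (Section 5).

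## 2. Related Work

**Synchronizing to a finite-state source.** The closest work concerns $\epsilon$-machines, which are strongly connected eMCs whose states have distinct output laws. Travers & Crutchfield (2011a;b) prove that an observer's uncertainty about the state decays exponentially, with constants that depend on the machine. We use their observation that two candidate state paths must either merge or separate statistically. Berlinkov (2014) approximates the asymptotic rates of a given machine in polynomial time. A recent preprint (arXiv:2612.33578) bounds the finite-window error by a blockwise argument, given a separation between the word distributions of different states.

To our knowledge, the dependence on $n$ under random perturbation has not been determined, with or without shift. Separating states by their next-symbol laws alone gives only a polynomial window, since some two of these laws are polynomially close.

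**Prediction from short windows.** Sharan et al. (2018) show that $O(\log n)$ symbols suffice to predict the next output of any $n$-state hidden Markov model, up to small average excess error. Our lower bound shows that the *label* can require more than any power of $\log n$, even after perturbation. Golowich et al. (2022) obtain short windows for filtering under an observability condition, which requires at least as many symbols as states.

**Shortcuts and smoothed analysis.** Liu et al. (2023) study shallow networks that simulate automata while reading the whole input. Cheng (2026) uses suffixes of logarithmic length to learn automata with random transitions. Our transitions are worst-case and only the input distribution is perturbed, in the spirit of Spielman & Teng (2004) and Kalai et al. (2009).

## 3. Classifying Regular Languages from a Window

Let $M=(S,\Sigma,\delta,s_0,F)$ be a DFA with $|S|\le n$ and $\Sigma=\{0,\dots,k\}$, where $k\ge1$. Write $sv$ for the state reached from $s$ on the word $v$, so the target is $f^*(x)=\mathbb 1(s_0x\in F)$. Logarithms are natural unless a base is shown.

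We call $M$ *nondegenerate* if any two distinct states can together reach at least $\log^2n$ states. This includes every strongly connected DFA with $n$ states, and it permits a dead state. It excludes automata with many absorbing states, some two of which would have polynomially close emission laws.

An eMC $P$ emits $\sigma$ in state $s$ with probability $P(\sigma\mid s)$ and moves to $s\sigma$. Its *row* at $s$ is $P_s=(P(0\mid s),\dots,P(k-1\mid s))\in\mathbb R^k$. We measure shifts by
$$\|P-Q\|_\infty=\max_{s}\|P_s-Q_s\|_\infty .$$
Let $L_{Q,T}(\hat f)$ be the probability that $\hat f(x)\ne f^*(x)$ when $x$ consists of $T$ symbols emitted by $Q$ from $s_0$.

A *$w$-window classifier* is one whose value on strings of length at least $w$ depends only on the last $w$ symbols. We study two losses:
$$R_\epsilon(w)=\min_{\hat f}\ \sup_{\|Q-P\|_\infty\le\epsilon}\ \sup_{T}\ L_{Q,T}(\hat f),\qquad
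L^\zeta(w)=\min_{\hat f}\ \sum_{T\ge0}\zeta(1-\zeta)^T L_{P,T}(\hat f).$$
Both minima are over $w$-window classifiers, which may depend on $M$ and $P$. The first is the robust loss. The second is the in-distribution loss when every state has termination probability $\zeta\in(0,1)$.

A random eMC is *$(p,\rho)$-smoothed* if its rows are independent, each row has density at most $\rho^{-k}$, and every symbol has probability at least $p$ in every state. It is *uniformly smoothed* if, in addition, each row is uniform on an axis-parallel cube of side $\rho$. The cubes may differ between states.

Throughout, $k$, $p_0>0$ and $\gamma\in(0,1)$ are fixed and $n\to\infty$. The parameters $p\ge p_0$, $\rho\le p/k$ and $\epsilon$ may depend on $n$. "With high probability" means with probability $1-o(1)$ over $P$. Total variation distance, $\mathrm{TV}$, is half the $\ell_1$ distance.

## 4. Theoretical Analysis

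Our bounds are stated in terms of
$$h=\frac{\log(1/p)\log n}{k},\qquad r=\log\frac\rho\epsilon,\qquad I_r(\ell)=\int_0^\ell\min(r,y/2)\,dy,$$
with $r=\infty$ when $\epsilon=0$. For $r>0$, the function $I_r$ is increasing and convex, it vanishes at $0$, and its inverse is
$$\Phi_r(y)=\begin{cases}2\sqrt y&\text{if }y\le r^2,\\ r+y/r&\text{otherwise.}\end{cases}$$

### 4.1. Background on Robust Decoding

We recover the state by a tournament of pairwise robust tests, a classical device (Huber, 1965; Birgé, 1983). Fix a finite set $\mathcal N$ of eMCs on $M$, a tolerance $\alpha\ge0$, an integer $J\ge1$, and $q,\beta\in(0,1]$. For $A,B\in\mathcal N$, define the *gap*
$$g_{A,B}(a,b)=\begin{cases}1&\text{if }a=b,\\ \|A_a-B_b\|_\infty\cdot\mathbb 1(\|A_a-B_b\|_\infty\ge4\alpha)&\text{otherwise.}\end{cases}$$
A state $a$ is *exposed* if, for all $b\in S$ and $A,B\in\mathcal N$, some word $v$ with $|v|<J$ satisfies $q^{|v|}g_{A,B}(av,bv)^2\ge\beta$.

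**Lemma 4.1.** *Let $w\ge J$ and $m=\lfloor w/J\rfloor$. There is a decoder $\hat s:\Sigma^w\to S$ with the following property. Let $Q$ be within $\alpha$ of a member of $\mathcal N$ and have all probabilities at least $q$. Run $Q$ from any state $a_0$, producing $u\in\Sigma^w$ and states $a_0,\dots,a_w$. Let $X$ be the number of $i\in\{0,\dots,m-1\}$ for which $a_{iJ}$ is exposed. Then*
$$\mathbb P[\hat s(u)\ne a_w,\ X\ge m/2]\le2n|\mathcal N|e^{-\beta m/64}.$$

The proof is in Appendix A.1. The decoder yields a $w$-window classifier that accepts when $\hat s(u)\in F$ and agrees with $f^*$ on shorter strings.

### 4.2. Short Windows under Small Shifts

To show that states are exposed, we first find many independent comparisons near any pair of states.

**Lemma 4.2.** *Suppose that $a$ and $b$ can together reach at least $2J$ states, and that $av\ne bv$ whenever $|v|<J$. Then there are words $v_0,\dots,v_{J-1}$ with $|v_j|\le j$ such that each pair $\{av_j,bv_j\}$ contains a state that lies in no earlier pair.*

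The proof is in Appendix A.2. We fix such words for each eligible ordered pair $(a,b)$, depending only on $M$ and $J$. Now, given $\ell>0$ and $q\in(0,1)$, put
$$\mu=\log(1/q),\qquad J=\lceil\ell/\mu\rceil,\qquad\tau_j=4\rho\exp\Big(-\min\Big(r,\frac{\ell-j\mu}2\Big)\Big).$$
Call $b$ a *twin* of $a$ if no word shorter than $J$ merges them and $\|P_{av_j}-P_{bv_j}\|_\infty\le\tau_j$ for every $j<J$.

**Lemma 4.3.** *Let $M$ be nondegenerate, $P$ be $(p,\rho)$-smoothed, $\epsilon<\rho$ and $2J\le\log^2n$. Then for all $a,b$,*
$$\mathbb P[b\text{ is a twin of }a]\le8^{kJ}e^{-kI_r(\ell)/\mu}.$$
*Moreover, a state with no twin is exposed for $\mathcal N=\{P\}$, $\alpha=\epsilon$ and $\beta=\rho^2e^{-\ell}$.*

The proof is in Appendix A.3. A union bound over pairs gives our main upper bound.

**Theorem 4.4.** *Let $M$ be nondegenerate, $P$ be $(p,\rho)$-smoothed, and $0\le\epsilon=o(\rho)$. If*
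$$w\ge\rho^{-2}\exp\big((1+\gamma)\Phi_r(2h)\big),$$
*then with high probability $R_\epsilon(w)\le n^{-\omega(1)}$. The same error bound holds for recovering the final state, from any initial state.*

The proof is in Appendix A.4. Since $\Phi_r(2h)=o(\log n)$, a window of length $\rho^{-2}n^{o(1)}$ handles all lengths and all shifts of size $\epsilon$ at once. The classifier uses $O(n^2w)$ arithmetic operations.

Without shift, twins may exist provided that they are rarely visited. This needs an argument, because the same random rows determine both the twins and the visit frequencies. The argument saves a factor $\sqrt2$ in the exponent.

**Theorem 4.5.** *Let $M$ be nondegenerate and $P$ be $(p,\rho)$-smoothed. If $w\ge\rho^{-2}\exp\big((1+\gamma)2\sqrt h\big)$, then $\mathbb E\,L^\zeta(w)\le n^{-\gamma+o(1)}$, uniformly in $\zeta\in(0,1)$.*

The proof is in Appendix A.5.

### 4.3. Matching Lower Bounds

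Given $D\ge1$, let $N=2\lfloor n/(2D)\rfloor$. The *ladder automaton* $M_D$ has states $(i,j)\in\mathbb Z_N\times\{0,\dots,D-1\}$, where $i$ is the ladder and $j$ is the level. It is defined as follows:

- The initial state is $(0,0)$.
- The symbol $0$ sends $(i,j)$ to $(i,j+1)$ for $j<D-1$, and sends $(i,D-1)$ to $(i+1,0)$.
- Every other symbol sends $(i,j)$ to $(i,0)$.
- The accepting states are those with $0\le i<N/2$.

Thus $M_D$ counts disjoint occurrences of $0^D$ modulo $N$. It is strongly connected. The use of long chains of states to amplify a small bias goes back to Hellman & Cover (1970).

Put $\bar p=p+\rho$ and $\bar h=\log(1/\bar p)\log(n)/k$. In all lower bounds we assume $p+k\bar p\le1$ and draw the rows independently and uniformly from $[p,\bar p]^k$. This eMC is uniformly smoothed.

For a list of rows $\theta=(\theta_0,\dots,\theta_{D-1})$, consider a single ladder whose top level returns to its own bottom level. Let $U_\theta$ be the law of $w$ consecutive symbols of this chain in stationarity, and let
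$$W(\theta)=\sum_{j=0}^{D-1}\ \prod_{l=j}^{D-1}\frac1{\theta_l(0)},$$
where $\theta_l(0)$ is the probability of the symbol $0$. Write $Q^i$ for the list of rows of $Q$ on ladder $i$.

**Lemma 4.6.** *Consider rows in which every symbol has probability at least $p/2$ and the symbol $0$ has probability at most $\bar p$.*

*(a) As $T\to\infty$, the joint law under $Q$ of the final ladder and the last $w$ symbols converges, uniformly in $Q$. The limit is within total variation distance $w\bar p^D$ of the law that picks $i$ with probability proportional to $W(Q^i)$ and then draws $u\sim U_{Q^i}$.*

*(b) For a constant $C=C(k,p_0)$,*
$$\mathrm{TV}(U_\theta,U_{\theta'})\le\bar p^{\,w}+C\Big(w\sum_{j<D}\bar p^{\,j}\|\theta_j-\theta_j'\|_\infty^2\Big)^{1/2}.$$

The proof is in Appendix A.6. The high levels of a ladder thus control how much time is spent there, while being almost invisible in a window.

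**Theorem 4.7.** *(a) Let $n^{-o(1)}\le\epsilon=o(\rho)$. For some $D=n^{o(1)}$, with high probability $M_D$ has*
$$R_\epsilon(w)\ge\tfrac12-o(1)\quad\text{for all }w\le\rho^{-2}\exp\big((1-\gamma)\Phi_r(2\bar h)\big).$$

*(b) Let $\rho\ge1/n$. For some $D=O(\log n)$ and some $\zeta\in(0,1)$, with high probability $M_D$ has*
$$L^\zeta(w)\ge\tfrac12-o(1)\quad\text{for all }w\le\rho^{-2}\exp\big((1-\gamma)2\sqrt{\bar h}\big).$$

The proof is in Appendix A.7. If $\rho\to0$, then $\bar h\sim h$, so the constants in Theorems 4.4 and 4.5 are both optimal. For fixed $\rho$, the upper and lower exponents agree up to a constant factor.

### 4.4. The Critical Shift

It remains to treat shifts comparable to the noise.

**Theorem 4.8.** *Let $\epsilon=c\rho$, with $c>0$ fixed.*

*(a) If $c<1/2$, there is a constant $C$ such that the following holds for every nondegenerate $M$ and uniformly smoothed $P$. With high probability, $R_\epsilon(w)\le e^{-n}$ for all $w\ge\rho^{-2}n^C$.*

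*(b) If $c<1/2$ and $\rho\ge n^{-o(1)}$, there are a constant $c'>0$ and a ladder automaton for which, with high probability, $R_\epsilon(w)\ge1/2-o(1)$ for all $w\le\rho^{-2}n^{c'}$.*

*(c) If $c\ge1/2$, then $M_1$ has $R_\epsilon(w)\ge1/2$ for every $w$.*

The proof is in Appendix A.8. This completes Table 1.

## 5. Implications for Experiments

We report no experiments. Our classifiers are built from $M$ and $P$, and our rates are asymptotic, so we make no claim about what trained networks compute on small automata. The results concern what a given test can certify.

**The sampling protocol.** Dan et al. let the termination probability depend on the state. Theorem 4.4 still applies to such chains. If $\xi$ bounds the decoder's error from every state, then the probability of a misclassified string of length $t+w$ is at most $\mathbb P[T\ge t]\,\xi$. The loss is therefore at most $(\mathbb ET+1)\xi$, which is negligible when the expected length is polynomial in $n$. If $M$ is strongly connected and the two classes use independently smoothed chains, one can apply the theorem to two disjoint copies of $M$.

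**State supervision.** The decoder returns the state itself. Sliding it along the string solves the auxiliary state-prediction task of Dan et al., with error $n^{-\omega(1)}$ at each position. Accuracy on both tasks, at every length and under every small shift, therefore does not show that a model remembers anything outside a short window.

**The choice of shift.** On the modular counter $M_1$, the classifier of Theorem 4.4 is almost perfect under all the shifts it was built for. It falls to chance on long strings once the edge probabilities are made independent of the state. That shift is a direct test for this shortcut.

## 6. Conclusion

Sampling strings from the target automaton leaks its state into the last few symbols. We have determined the worst-case window needed to exploit this leak under randomly perturbed edge probabilities, and how that window grows with the size of the shift.

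Two constants remain open. One is the exact polynomial exponent when $\epsilon=c\rho$. The other concerns strings of a fixed length with no shift, where our proofs place $\log(\rho^2w)$ between $2\sqrt h$ and $2\sqrt{2h}$, to first order as $\rho\to0$. It would also be useful to know whether gradient training finds these shortcuts.

## A. Proofs

### A.1. Proof of Lemma 4.1

A *hypothesis* is a pair consisting of a starting state and a member of $\mathcal N$. Consider two hypotheses $(a_0,A)$ and $(b_0,B)$, and a word $u=\sigma_0\dots\sigma_{w-1}$. Let $a_t,b_t$ be their states after $t$ symbols, and let $g_t=g_{A,B}(a_t,b_t)$.

If $a_t\ne b_t$ and $g_t>0$, let $\sigma^*<k$ be the least symbol with $|A(\sigma^*\mid a_t)-B(\sigma^*\mid b_t)|=g_t$, and set
$$\psi_t=\big(A(\sigma^*\mid a_t)-B(\sigma^*\mid b_t)\big)\Big(\mathbb 1(\sigma_t=\sigma^*)-\frac{A(\sigma^*\mid a_t)+B(\sigma^*\mid b_t)}2\Big).$$
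Otherwise set $\psi_t=0$. The score $\Psi=\sum_{t<w}\psi_t$ changes sign when the two hypotheses are exchanged.

A hypothesis *wins* if its score is positive against every hypothesis with a different final state. All winners have the same final state. The decoder outputs that state, or an arbitrary state if there is no winner.

Now let $a_0$ be the true starting state, and choose $A\in\mathcal N$ with $\|Q-A\|_\infty\le\alpha$. The decoder is correct whenever $(a_0,A)$ wins. Fix a competitor $(b_0,B)$ and put $G=\sum_{t<w}g_t^2$.

*Large $G$.* Given the past, if $a_t\ne b_t$ and $g_t>0$, then $\psi_t$ lies in an interval of length $g_t$. Its mean is at least $g_t^2/2-g_t\alpha\ge g_t^2/4$. By Hoeffding's lemma, the conditional mean of $e^{-\psi_t}$ is at most $e^{-g_t^2/8}$. Hence
$$\mathbb E\exp\Big(-\Psi+\tfrac18\sum_{t<w}g_t^2\,\mathbb 1(a_t\ne b_t)\Big)\le1 .$$
If $a_w\ne b_w$, then $a_t\ne b_t$ for all $t\le w$. Markov's inequality therefore gives
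$$\mathbb P[a_w\ne b_w,\ \Psi\le0,\ G\ge\beta m/8]\le e^{-\beta m/64}.$$

*Small $G$.* For $i<m$, let $Y_i=\max_{iJ\le t<(i+1)J}g_t^2\in[0,1]$. Condition on the first $iJ$ symbols. Any given word $v$ comes next with probability at least $q^{|v|}$. So if $a_{iJ}$ is exposed, $Y_i$ has conditional mean at least $\beta$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_i}$ is then at most $e^{-\beta/2}$. It is at most $1$ in any case. Thus $\mathbb E\exp(-\sum_iY_i+\beta X/2)\le1$. As $G\ge\sum_iY_i$, we get
$$\mathbb P[G<\beta m/8,\ X\ge m/2]\le e^{-\beta m/8}.$$

Adding the two bounds and summing over at most $n|\mathcal N|$ competitors proves the lemma. ∎

### A.2. Proof of Lemma 4.2

Take $v_0$ to be the empty word. Suppose that $v_0,\dots,v_{j-1}$ have been chosen, where $1\le j<J$, and let $V$ be the union of their pairs. Then $V$ contains $a$ and $b$, and $|V|\le2j<2J$. So $V$ is not closed under transitions.

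Choose $y\in V$ and $\sigma\in\Sigma$ with $y\sigma\notin V$, and choose $i<j$ with $y\in\{av_i,bv_i\}$. The word $v_j=v_i\sigma$ has length at most $j$, and its pair contains $y\sigma$. ∎

### A.3. Proof of Lemma 4.3

If a word shorter than $J$ merges $a$ and $b$, the probability is zero. Otherwise, pair $j$ consists of two distinct states, at least one of which is new. The row of that state is independent of its partner's row and of all rows in earlier pairs. Given those rows, it falls within $\tau_j$ of its partner's row with probability at most $(2\tau_j/\rho)^k$. Therefore
$$\mathbb P[b\text{ is a twin of }a]\le8^{kJ}\exp\Big(-k\sum_{j<J}\min\Big(r,\frac{\ell-j\mu}2\Big)\Big).$$
The intervals $[\ell-(j+1)\mu,\ell-j\mu]$ cover $[0,\ell]$, and the integrand of $I_r$ is nondecreasing. So the sum is at least $I_r(\ell)/\mu$.

For the second claim, suppose that $a$ has no twin, and fix $b$. If a word $v$ with $|v|<J$ merges $a$ and $b$, its gap is $1$, and $q^{|v|}\ge q^{J-1}\ge e^{-\ell}\ge\beta$. Otherwise, the rows of some pair $j$ differ by more than $\tau_j\ge4\epsilon$, and
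$$q^{|v_j|}\tau_j^2\ge e^{-j\mu}\cdot16\rho^2e^{-(\ell-j\mu)}\ge\beta .\qquad∎$$

### A.4. Proof of Theorem 4.4

Write $\Phi=\Phi_r(2h)$. Since $h=\Theta(\log n)$ and $r\to\infty$,
$$2\sqrt{2h}\le\Phi\le2\sqrt{2h}+2h/r=o(\log n).\tag{1}$$
Take $q=p-k\epsilon$ and $\ell=(1+\gamma/2)\Phi$. Every $Q$ within $\epsilon$ of $P$ has all probabilities at least $q$. Also $\mu\sim\log(1/p)$ and $J=o(\log n)$.

By convexity, $I_r(\ell)\ge(2+\gamma)h$. Lemma 4.3 then bounds each twin probability by $n^{-2-\gamma+o(1)}$. With probability at least $1-n^{-\gamma+o(1)}$ there are no twins, and so every state is exposed.

On this event $X=m$ in Lemma 4.1, and $\beta m\ge e^{\gamma\Phi/2}/(2J)$. From any state and under any such $Q$, the decoder errs with probability at most
$$2n\exp\big(-e^{\gamma\Phi/2}/(128J)\big).$$
By (1), $e^{\gamma\Phi/2}$ exceeds every power of $\log n$, so this bound is $n^{-\omega(1)}$. For a string of length $T\ge w$, apply it conditionally on the state after $T-w$ symbols. ∎

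### A.5. Proof of Theorem 4.5

Apply Lemma 4.3 with $\epsilon=0$, $q=p$ and $\ell=(2+\gamma)\sqrt h$. Then $J=O(\sqrt{\log n})$ and $I_\infty(\ell)\ge(1+\gamma)h$. So the event $E_{ab}$ that $b$ is a twin of $a$ has probability at most $n^{-1-\gamma+o(1)}$. Let $V$ be the set of states that have a twin.

Let $\pi_P$ be the law of the final state under termination probability $\zeta$. It is the stationary law of the chain that jumps to $s_0$ with probability $\zeta$ and otherwise follows $P$. This chain is irreducible on the states reachable from $s_0$, a set that does not depend on $P$.

The Markov chain tree theorem (Anantharam & Tsoucas, 1989) states that, for a finite irreducible chain, the stationary probability of $a$ is $Z_a/\sum_bZ_b$. Here $Z_a$ is the sum, over spanning trees directed toward $a$, of the product of the transition probabilities on the tree's edges.

Replacing one row of $P$ by another with all probabilities at least $p$ multiplies each transition probability out of that state by a factor in $[p,1/p]$. Each tree has at most one edge out of that state. So $\pi_P(a)$ changes by a factor of at most $p^{-2}$. This is a standard entrywise perturbation bound (cf. O'Cinneide, 1993).

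The event $E_{ab}$ depends on a fixed set of at most $2J$ rows. Let $P'$ be obtained from $P$ by resampling those rows. Then $P'$ has the same law as $P$ and is independent of $E_{ab}$. Hence
$$\mathbb E[\pi_P(a)\mathbb 1(E_{ab})]\le p^{-4J}\,\mathbb E[\pi_{P'}(a)\mathbb 1(E_{ab})]=p^{-4J}\,\mathbb E[\pi_P(a)]\,\mathbb P[E_{ab}].$$
Summing over $a$ and $b$, and using $p^{-4J}=n^{o(1)}$, gives $\mathbb E\,\pi_P(V)\le n^{-\gamma+o(1)}$.

Now fix $P$. The length $T$ is geometric and independent of the symbols. So for each $t$, the probability that $T\ge t$ and the state after $T-t$ symbols lies in $V$ equals $(1-\zeta)^t\pi_P(V)$. By Markov's inequality, the probability that $T\ge w$ and more than half of the window's $m$ blocks start in $V$ is at most $2\pi_P(V)$.

States outside $V$ are exposed, so Lemma 4.1 gives
$$L^\zeta(w)\le2\pi_P(V)+2n\exp\big(-e^{\gamma\sqrt h}/(128J)\big).$$
Taking expectations proves the theorem. ∎

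### A.6. Proof of Lemma 4.6

The single ladder has stationary law $\nu_\theta(j)\propto\prod_{l<j}\theta_l(0)$. In particular, $\nu_\theta(j)\le\bar p^{\,j}$.

(a) From every state, some word of length exactly $n$ leads to $(0,0)$: read zeros until reaching it, and then read ones. This word has probability at least $(p/2)^n$. So the state converges to stationarity uniformly in $Q$.

Give state $(i,j)$ the mass $\prod_{l=j}^{D-1}Q(0\mid i,l)^{-1}$. The balance equation at each level $j\ge1$ is immediate. The flow from each ladder to the next equals $1$, so balance also holds at level $0$. Thus, in stationarity, ladder $i$ has probability proportional to $W(Q^i)$, and the level within it has law $\nu_{Q^i}$.

Couple the full chain, from the start of the window, with the corresponding single ladder. They agree until a $0$ is emitted at level $D-1$. This happens within $w$ steps with probability at most $w\,\nu_{Q^i}(D-1)\,\bar p\le w\bar p^D$.

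(b) Start both single ladders from $\nu_\theta$ and run them for $2w$ steps. By the chain rule, the relative entropy between their path laws is
$$2w\sum_j\nu_\theta(j)\,\mathrm{KL}(\theta_j\,\|\,\theta_j')\le2w\sum_j\bar p^{\,j}\,\frac{2(k+k^2)}p\,\|\theta_j-\theta_j'\|_\infty^2 ,$$
where we bounded KL by the $\chi^2$ divergence. Pinsker's inequality bounds the distance between the laws of the last $w$ symbols.

For the first chain, this law is $U_\theta$. The second chain moves to level $0$ with probability at least $1-\bar p$ from every level. After $w$ steps it is therefore within $\bar p^{\,w}$ of stationarity, so the law of its last $w$ symbols is within $\bar p^{\,w}$ of $U_{\theta'}$. ∎

### A.7. Proof of Theorem 4.7

Both losses are nonincreasing in $w$. We may therefore take $w=\lfloor\rho^{-2}e^\ell\rfloor$, where $\ell$ is the exponent in the relevant statement. In both parts, $\rho\ge1/n$, $\ell\to\infty$ and $\ell\le\log n$ for large $n$. Put
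$$\bar\mu=\log(1/\bar p),\qquad\Lambda=\log^2n,\qquad\ell'=\ell+\log\Lambda,\qquad D_0=\lceil\log(\Lambda w)/\bar\mu\rceil .$$
Since $p_0\le\bar p\le1-p_0$, we have $\bar\mu=\Theta(1)$ and $D_0=O(\log n)$. We will choose $D\ge D_0$, so that $w\bar p^D\le1/\Lambda$.

**Types.** At each level $j<D_0$, divide $[p,\bar p]^k$ into $d_j^k$ equal cubes, where
$$d_j=\Big\lceil\exp\min\Big(r,\frac{\ell'-j\bar\mu}2\Big)\Big\rceil .$$
The *type* of a ladder is the list of cubes containing its first $D_0$ rows. The types of the ladders are independent and uniform among $H=\prod_jd_j^k$ values.

We have $d_j=1$ when $j\bar\mu\ge\ell'$. For each of the other $O(\ell')$ levels, the ceiling costs at most a factor of $2$. Bound the exponent at $j=0$ by $\ell'/2$, and compare the remaining sum with an integral. This gives
$$\log H\le kI_r(\ell')/\bar\mu+O(\ell').\tag{2}$$
Two lists of the same type satisfy, for $j<D_0$,
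$$\|\theta_j-\theta_j'\|_\infty\le\rho/d_j\le\max\big(\epsilon,\ (\Lambda w\bar p^{\,j})^{-1/2}\big).\tag{3}$$
Call two lists *close* if $\|\theta_j-\theta_j'\|_\infty\le(\Lambda w\bar p^{\,j})^{-1/2}$ for all $j<D_0$. For close lists,
$$w\sum_{j<D}\bar p^{\,j}\|\theta_j-\theta_j'\|_\infty^2\le\frac{D_0}\Lambda+\frac{w\bar p^{D_0}}{1-\bar p}=o(1).$$
So Lemma 4.6(b) gives $\mathrm{TV}(U_\theta,U_{\theta'})=o(1)$, uniformly over close lists.

**Part (a).** Here $\ell=(1-\gamma)\Phi_r(2\bar h)$. By (1) with $\bar h$ in place of $h$, for large $n$ we have $\ell'\le(1-\gamma/2)\Phi_r(2\bar h)=o(\log n)$. Convexity and (2) give $H\le n^{2-\gamma+o(1)}$. Beyond the setup above, the rest of the argument uses only
$$n^{-o(1)}\le\epsilon\le\rho/2\qquad\text{and}\qquad H\le n^{2-\Omega(1)}.\tag{4}$$

Take $D=\lceil\epsilon^{-2}\log^2n\rceil=n^{o(1)}$, so that $N=n^{1-o(1)}$. For each of the $N^2/4$ pairs of an accepting and a rejecting ladder, consider the event that their types agree. These events are pairwise independent, and each has probability $1/H$. By Chebyshev's inequality, with probability at least $1-4H/N^2=1-o(1)$, some accepting ladder $i$ and some rejecting ladder $i'$ have the same type.

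For a list $\theta$, put $K(\theta)=\sum_j\log(1/\theta_j(0))$. Then $e^{K(\theta)}\le W(\theta)\le De^{K(\theta)}$. By Hoeffding's inequality and a union bound, with high probability the values of $K$ on all ladders of $P$ lie within $O(\sqrt{D\log n})$ of their common mean.

On these two events, define two shifts of $P$:

- $Q$ moves probability $\epsilon$ from the symbol $0$ to the symbol $k$ at each state $(i,j)$ with $j\ge D_0$.
- $Q'$ does the same on ladder $i'$ instead. For each $j<D_0$, it also replaces the row $P_{(i',j)}$ by $P_{(i,j)}$ if these two rows are within $\epsilon$.

Both shifts are within $\epsilon$ of $P$, and both meet the conditions of Lemma 4.6. By (3), the lists $Q^i$ and $(Q')^{i'}$ are close.

Each shift raises $K$ on its chosen ladder by at least
$$\epsilon(D-D_0)-O(D_0)\ge(1-o(1))\,\epsilon^{-1}\log^2n .$$
In comparison, $\sqrt{D\log n}+\log(ND)=O(\epsilon^{-1}\log^{3/2}n)$. So the chosen ladder carries a fraction $1-o(1)$ of the total weight.

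Now take $T$ large and apply Lemma 4.6(a). With probability $1-o(1)$, the label is $1$ under $Q$ and $0$ under $Q'$. The two laws of the last $w$ symbols are within $o(1)$ of each other. Hence every $w$-window classifier satisfies
$$L_{Q,T}(\hat f)+L_{Q',T}(\hat f)\ge1-o(1),$$
which proves (a).

**Part (b).** Here $\epsilon=0$, $r=\infty$ and $\ell=(1-\gamma)2\sqrt{\bar h}$. Take $D=D_0$, so that $N=n^{1-o(1)}$. For large $n$, $\ell'\le(1-\gamma/2)2\sqrt{\bar h}$, and (2) gives $H\le n^{1-\gamma/2+o(1)}$. By (3), lists of the same type are close.

The weights $W_i=W(P^i)$ lie in a deterministic interval $[W_-,W_+]$ with
$$W_+/W_-\le(\bar p/p)^D\le e^{\rho D/p}=n^{o(1)}.$$
The last step holds because $\rho D=O(\rho\log(1/\rho)+\sqrt{\log n})$.

Let $\chi_i=1$ on accepting ladders and $\chi_i=-1$ on the others. For a type $\kappa$, put
$$Y_\kappa=\sum_i\chi_iW_i\,\mathbb 1(\text{ladder }i\text{ has type }\kappa).$$
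The ladders are i.i.d. and $\sum_i\chi_i=0$. So $Y_\kappa$ has mean zero and variance at most $NW_+^2/H$. Therefore
$$\mathbb E\,\frac{\sum_\kappa|Y_\kappa|}{\sum_iW_i}\le\frac{W_+}{W_-}\sqrt{\frac HN}\le n^{-\gamma/4+o(1)} .\tag{5}$$

Under the approximating law of Lemma 4.6(a), the least error of any function of the window is
$$\frac12-\frac{\big\|\sum_i\chi_iW_iU_{P^i}\big\|_1}{2\sum_iW_i}\ \ge\ \frac12-\frac{\sum_\kappa|Y_\kappa|}{2\sum_iW_i}-o(1).$$
For the inequality, replace each $P^i$ by a fixed representative of its type. By (5), the right side is $1/2-o(1)$ with high probability.

Finally, Lemma 4.6(a) provides a deterministic $T_0\ge w$ such that, for every $T\ge T_0$, the true law is within $1/n+1/\Lambda$ of the approximating law. Take $\zeta=1/(nT_0)$. Then $\mathbb P[T<T_0]\le1/n$, which proves (b). ∎

### A.8. Proof of Theorem 4.8

**Part (a).** Put $\eta=1/2-c$ and $J=\lceil36\eta^{-2}\log n\rceil$, so that $2J\le\log^2n$ for large $n$. Fix states $a,b$ that no word shorter than $J$ merges, and take the words of Lemma 4.2.

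Form a bipartite graph with one edge for each $j<J$, joining a left copy of $av_j$ to a right copy of $bv_j$. The graph has no other vertices. Say that a component *contains* a state if it includes either copy of that state. Each component contains at least two states, each state lies in at most two components, and at least $J$ states appear in total.

Choose a maximal family of disjoint pairs of distinct states, such that each pair is contained in some component. Let it have $z$ pairs. By maximality, each component contains at most one unpaired state, and so it also contains a paired state. There are thus at most $4z$ components and at most $6z$ states. This gives $z\ge J/6$.

For each pair $\{y,y'\}$ in the family, $P(0\mid y)$ and $P(0\mid y')$ are independent and uniform on intervals of length $\rho$. Wherever those intervals lie, the event
$$|P(0\mid y)-P(0\mid y')|>(1-\eta)\rho\tag{6}$$
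has probability at least $\eta^2/2$. The pairs are disjoint and were chosen independently of $P$. So (6) fails for all of them with probability at most $e^{-\eta^2J/12}\le n^{-3}$. With probability at least $1-1/n$, every such $(a,b)$ has a pair satisfying (6). Assume this event.

Let $A$ and $B$ be any eMCs within $\epsilon$ of $P$. Label the left copy of each state $s$ by $A(0\mid s)$ and the right copy by $B(0\mid s)$. By (6), two vertices of one component have labels differing by more than $(1-\eta)\rho-2\epsilon=\eta\rho$. They are joined by a path with at most $J$ edges. Hence, for some $j$,
$$|A(0\mid av_j)-B(0\mid bv_j)|\ge\tau,\qquad\text{where }\tau=\eta\rho/J .$$

The eMCs within $\epsilon$ of $P$ form a cube of dimension at most $kn$, and all their probabilities are at least $p-k\epsilon\ge p/2$. Take $\alpha=\tau/4$, and let $\mathcal N$ be an $\alpha$-net inside this cube with $|\mathcal N|\le\lceil2J/\eta\rceil^{kn}$.

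Set $q=p/2$ and $\beta=q^J\tau^2\ge\rho^2n^{-O(1)}$. Every state is then exposed, since merging pairs have gap $1$ and the other pairs were handled above. As $\log|\mathcal N|=O(n\log\log n)$, Lemma 4.1 gives error at most $e^{-n}$ once $w\ge\rho^{-2}n^C$, for a large enough constant $C$.

**Part (b).** Here $r=\log(1/c)$ is constant, so (2) gives $\log H=O(\ell')$. Take $\ell=c'\log n$, with $c'\in(0,1)$ small enough that $H\le n$. Then (4) holds, and the argument for Theorem 4.7(a) applies.

**Part (c).** Let every row of $Q$ be the center of $[p,\bar p]^k$. Then $\|P-Q\|_\infty\le\rho/2\le\epsilon$, and the symbols are i.i.d. under $Q$. The number of zeros before the window is independent of the window, and its residue modulo $N$ tends to the uniform law as $T\to\infty$. Exactly half of the residues lead to acceptance, whatever the window contains. So every $w$-window classifier has $L_{Q,T}(\hat f)\to1/2$. ∎
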